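# Indivisible Experts and the Cost of Even Splits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider on-line prediction with absolute loss when some expert makes at most $k$ mistakes. Abernethy, Langford and Warmuth proved that if experts may be cut into pieces, then it is optimal for the adversary to cut every bin of experts in half. They observed empirically that the same holds for ordinary experts whenever all bins have even size. We determine how far this principle extends. First, the observation fails in general. For every power of two $\mu\ge2$ and all sufficiently large $k$, there are states in which all bin sizes are multiples of $\mu$ and yet every optimal split leaves a nonempty bin undivided. Second, an adversary that must divide each bin as evenly as possible gives up $\Theta(\sqrt{k/\log k})$ loss in the worst case over starting states. The lower bound uses a specially built state with polynomially many experts. The upper bound holds for every state and any number of experts.

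## 1 Introduction

In the expert setting [LW94, CBFH+97] a master algorithm sees the binary predictions of a pool of experts, predicts a number $\hat y\in[0,1]$, and pays $|\hat y-y|$ when the binary label $y$ arrives. An adversary controls the experts and the labels, subject to the rule that some expert makes at most $k$ mistakes. Experts with equally many mistakes form a *bin*, and the state of the game is the list of bin sizes.

The Binning algorithm of Abernethy, Langford and Warmuth [ALW06] comes from a relaxation in which experts are divisible. Their main theorem says that the adversary of the relaxed game can do no better than to split each bin in half. The relaxation was motivated by an empirical finding about the original game: at states with only even entries, the half split was always optimal [ALW06, Section 3]. This raises two questions. Does the theorem hold for ordinary experts whenever exact halving is possible? And how much does an adversary lose by always halving as nearly as it can?

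The answer to the first question is no, even if the bins can be halved exactly any prescribed number of times (Theorem 1). We use congruences between binomial coefficients to hide a partition problem in the state, and the only solutions of this problem keep certain bins together.

For the second question we give matching bounds. From a state with one leading expert and a crowd of polynomially many others, even splitting costs the adversary $\Omega(\sqrt{k/\log k})$. This remains true if its splits may be uneven by any fixed power of $k$ (Theorem 2). Conversely, there is no state at which even splitting costs more than $O(\sqrt{k/\log k})$ (Theorem 3). Both of our examples need large $k$, and neither is the standard initial state with all experts in the first bin.

The closest earlier work concerns liar games, which have the same states and moves. Binomial weights go back to Berlekamp [Ber64], and divisibility obstructions to balancing them appear in Pelc [Pel87] and Spencer [Spe92]. Spencer also uses experts with no mistakes left to offset heavier ones. The liar machine of Cooper and Ellis [CE10] is a particular even-splitting strategy, which they analyze through its distance from exact halving.

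The comb adversary of Gravin, Peres and Sivan [GPS16] also splits every bin evenly. Calder and Drenska [CD26] show that with six or more experts no fixed rank-based split is optimal at all states, starting from an analysis of one expert far in the lead. Their results concern scaling limits of fixed and geometric horizon games with a fixed number of experts. We bound all even-splitting adversaries at once, and the effect we find is too small to be seen at the square-root scale of such limits.

**Summary of paper:** Section 2 defines the restricted game and expresses losses through lifetimes of experts. Section 3 constructs the even states. Section 4 proves the lower bound on the cost of even splits, and Section 5 proves the upper bound. Section 6 lists open problems. Some binomial estimates are deferred to the appendix.

## 2 The Balanced Game

A state is a nonzero vector $\mathbf s=(s_0,\dots,s_k)$ of nonnegative integers, where $s_i$ counts the experts with $i$ mistakes. Write $|\mathbf s|=\sum_i s_i$, $\mathbf s^+=(0,s_0,\dots,s_{k-1})$ and $h(\mathbf s)=(\mathbf s+\mathbf s^+)/2$. A split $\mathbf r\le\mathbf s$ counts the experts that predict 1. The two possible successors are
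$$\mathbf s^{\mathbf r,0}=\mathbf r^++(\mathbf s-\mathbf r),\qquad \mathbf s^{\mathbf r,1}=\mathbf r+(\mathbf s-\mathbf r)^+ .$$

### 2.1 The Value of the Game

Let $\ell(\mathbf s)$ be the least bound on the total loss that a master can guarantee over all finite plays from $\mathbf s$ that avoid the zero vector. A lone expert in bin $i$ has value $k-i$. For $|\mathbf s|>1$, Lemma 1 of [ALW06] gives
$$\ell(\mathbf s)=\max_{\mathbf r\ne\mathbf 0,\mathbf s}\frac{\ell(\mathbf s^{\mathbf r,0})+\ell(\mathbf s^{\mathbf r,1})+1}{2}.\tag{1}$$
A split is *optimal* if it attains this maximum. It is *balanced* if $|r_i-s_i/2|\le\frac12$ for all $i$. We define $\ell_{\rm bal}(\mathbf s)$ like $\ell(\mathbf s)$, but over plays that use only balanced splits. The adversary still chooses the labels and the direction of every rounding. Clearly $\ell_{\rm bal}\le\ell$.

For a small example, take $k=1$ and $\mathbf s=(1,4)$. A balanced split leads to $(1,2)$ or $(0,3)$, which have values $\frac{11}8$ and $\frac34$, so it is worth $\frac{25}{16}$. The split $(1,1)$ leads to $(1,1)$ or $(0,4)$, which have values $\frac54$ and $1$, so it is worth $\frac{26}{16}$. It pays to tilt the second bin against the leader.

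### 2.2 Lifetimes

Put $K=k+1$. An expert in bin $i$ has $K-i$ *lives*. It loses one with each mistake and is *eliminated* on reaching zero. For convenience, eliminated experts keep predicting and may reach negative lives, but they belong to no bin. We write $[a]_+=\max\{a,0\}$.

An adversary is *fair* if each label is a fresh fair coin, tossed after the predictions are made. Whatever the splits, the mistakes of any one expert are then independent fair bits. An expert with $x\ge0$ lives is therefore eliminated after $T(x)$ trials, where $T(x)$ has mean $2x$, variance $2x$, and
$$p_t(x):=\Pr(T(x)>t)=2^{-t}\binom{t}{\le x-1}.$$
We set $p_t(x)=0$ for $x\le 0$. Let $D_j$ be the elimination time of expert $j$, and let $D=\max_jD_j$. The next lemma is a form of the characterization of randomized mistake bounds by Filmus, Hanneke, Mehalel and Moran [FHMM23].

**Lemma 1.** *Every fair adversary has $\mathbb ED\le2\ell(\mathbf s)+2$. If it uses only balanced splits, then $\mathbb ED\le2\ell_{\rm bal}(\mathbf s)+2$. A fair adversary that plays optimal splits while at least two experts remain has $\mathbb ED=2\ell(\mathbf s)+2$.*

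*Proof.* Every master has expected loss $\mathbb ED/2$ in the first $D$ trials. The first $D-1$ trials form a legal play and the last trial costs at most 1. This gives both inequalities. The equality holds for a lone expert, and it follows in general from (1) by induction on the total number of lives. □

We use two upper bounds on $\mathbb ED$. The expected number of survivors after $t$ trials is $|h^t(\mathbf s)|$, so
$$\mathbb ED=\sum_{t\ge0}\Pr(D>t)\le\sum_{t\ge0}\min\{1,|h^t(\mathbf s)|\}.\tag{2}$$
Also, for every real $Q$,
$$\mathbb ED\le Q+\sum_j\mathbb E[D_j-Q]_+.\tag{3}$$

Finally, let $\eta_t(x)=1-p_{t+1}(x)/p_t(x)$ be the rate at which the survival probability decays.

**Lemma 2.** *Let $1\le x\le K$.*

*(a) The rate $\eta_t(x)$ is nondecreasing in $t$.*

*(b) If $p_t(x)\le\delta<\frac12$, then $\eta_t(x)\ge\min\big\{\frac14,\sqrt{\ln(1/(2\delta))/(8K)}\big\}$.*

*(c) Fix $z>0$. If $x=\lfloor K-z\sqrt{K\ln K}\rfloor$ and $t=2K+O(\sqrt K)$, then, uniformly as $K\to\infty$,*
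$$\eta_t(x)=(z+o(1))\sqrt{(\ln K)/K},\qquad p_t(x)\ge K^{-z^2-1/2-o(1)}.$$

The proof is in the appendix.

## 3 Even States

**Theorem 1.** *Let $\mu\ge2$ be a power of two. For every sufficiently large $k$ there are infinitely many states $\mathbf s$ with the following properties. All entries of $\mathbf s$ are multiples of $\mu$, and there is a bin $i$ with $s_i=\mu$ such that every optimal split has $r_i\in\{0,\mu\}$. In particular, $\mathbf s/2$ is not optimal.*

In this section the *level* of an expert is the number of further mistakes it may make, which is one less than its number of lives. With $t$ trials to go, an expert at level $j$ has *weight* $W_t(j)=\binom t{\le j}$. The weight $W_t(\mathbf s)=2^t|h^t(\mathbf s)|$ of a state is the sum over its experts.

The weights $W_{t-1}$ of the two successors add up to $W_t(\mathbf s)$. Each expert at level $j$ contributes $\pm\binom{t-1}j$ to their difference, with the sign given by its prediction.

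We need the main theorem of [Spe92], which in our language reads as follows.

**Spencer's Theorem.** *For each $k$ there are constants $c$ and $t_0$ with the following property. If $t\ge t_0$, $W_t(\mathbf s)\le2^t$ and $s_k>ct^k$, then the splits can be chosen adaptively so that, for every label sequence, at most one expert survives $t$ trials.*

### 3.1 A Partition Problem

Write $2\mu=2^\rho$ and $Y=\{0,1\}^\rho$. We introduce a set $J$ of *types*: one for each $y\in Y$, and one for each subset $I\subset Y$ of size $\mu$. For $y\in Y$, let $\mathbf v_y\in\mathbb Z^J$ have entry $\mu$ at type $y$, entry 1 at each type $I\ni y$, and zeros elsewhere. Then
$$\sum_{y\in Y}\mathbf v_y=(\mu,\dots,\mu).$$
We give the types sizes so that the $\mathbf v_y$ are the only ways to reach a certain total. The idea is akin to the failure of integer rounding in cutting stock problems [Mar86].

**Lemma 3.** *There are $\mathbf w\in\mathbb Z^J$, an integer $\kappa$ and a prime $\pi>\rho+1$ such that, for $\mathbf z\in\{0,\dots,\mu\}^J$, we have $\mathbf w\cdot\mathbf z\equiv\kappa\pmod\pi$ if and only if $\mathbf z$ is one of the $\mathbf v_y$.*

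*Proof.* Suppose first that $\mathbf z=\sum_y\lambda_y\mathbf v_y$ with $\sum_y\lambda_y=1$. Then $\lambda_y=z_y/\mu\ge0$. Comparing two sets $I$ that differ by exchanging $y$ and $y'$ shows that $\lambda_y-\lambda_{y'}$ is an integer. The $\lambda_y$ cannot all be equal, since that would give $z_I=\frac12$. Hence one of them is 1 and the others vanish. So the $\mathbf v_y$ are the only points of $\{0,\dots,\mu\}^J$ in their affine hull.

Fix $y_0\in Y$, and consider the rational vector space of all $\mathbf w$ for which $\mathbf w\cdot\mathbf v_y$ does not depend on $y$. For $\mathbf z$ outside the affine hull, the equation $\mathbf w\cdot\mathbf z=\mathbf w\cdot\mathbf v_{y_0}$ defines a proper subspace. Choose an integer vector $\mathbf w$ outside these finitely many subspaces. Put $\kappa=\mathbf w\cdot\mathbf v_{y_0}$, and take $\pi$ larger than $\rho+1$ and all the numbers $|\mathbf w\cdot\mathbf z-\kappa|$. □

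### 3.2 The State

Choose distinct positive even integers $a_\iota$, for $\iota\in J$, with $a_\iota+1\equiv w_\iota\pmod\pi$. Fix any $k\ge\pi\max_\iota a_\iota$. By the Chinese remainder theorem there are arbitrarily large $q$ with
$$q\equiv\rho-2\pi\pmod{\pi^k},\qquad q\equiv0\pmod{\nu^k}\ \text{ for every prime }\nu\le k,\ \nu\ne\pi.$$
We take such a $q$, large in terms of everything chosen so far, and put $N=q-\rho$.

For a prime $\nu$ and $j\le k$, the residue of $\binom nj$ modulo $\nu$ depends only on $n$ modulo $\nu^k$. This follows from $(1+X)^{\nu^k}\equiv1+X^{\nu^k}$, and it holds for negative $n$ too. In particular, modulo $\pi$ and up to degree $k$, the series $(1+X)^N$ agrees with $(1+X^\pi)^{-2}$. Thus, for $j\le k$,
$$\binom Nj\equiv0\ \text{ if }\pi\nmid j,\qquad\binom N{\pi a_\iota}\equiv w_\iota\pmod\pi.\tag{4}$$

The state $\mathbf s$ has $\mu$ *marked* experts at level $\pi a_\iota$ for each type $\iota$. It also has $\mu A$ *fillers* at level $\rho$ and $\mu B$ fillers at level $\rho+1$. We choose $A$ and $B$ so that
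$$W_q(\mathbf s)=2^q,\qquad0\le B<W_q(\rho).$$

This choice is possible because $W_q(\rho)$ and $W_q(\rho+1)$ are coprime. Indeed, let $\nu$ be a prime dividing their difference $\binom q{\rho+1}$. If $\nu\le k$ and $\nu\ne\pi$, then $W_q(\rho)\equiv1\pmod\nu$. Otherwise $\nu>\rho+1$ and $q\equiv c\pmod\nu$ for some $0\le c\le\rho$, so $W_q(\rho)\equiv2^c\not\equiv0\pmod\nu$. Since all individual weights are polynomial in $q$, we get $A\ge2^q/q^{O(1)}$.

Consider any play from $\mathbf s$, and let $\mathbf z$ count, by type, the marked experts that have not yet erred. After $\rho$ trials every filler has level in $[0,\pi-1]$. A marked expert of type $\iota$ that has erred has level in $[\pi(a_\iota-1),\pi a_\iota-1]$. By (4), the weight of the state is then $C+\mathbf w\cdot\mathbf z$ modulo $\pi$, where $C$ does not depend on the play.

Now take a state $\mathbf s'$ reached after $i\le\rho$ trials. Fix any way of continuing, and sum over the $2^{\rho-i}$ label sequences. An expert that has not erred stays error-free on exactly one of them. Therefore
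$$W_{q-i}(\mathbf s')\equiv2^{\rho-i}C+\mathbf w\cdot\mathbf z\pmod\pi.\tag{5}$$
For $i=0$ this reads $2^q\equiv2^\rho(C+\kappa)$, and so
$$C+\kappa\equiv2^N\pmod\pi.\tag{6}$$

### 3.3 The Optimal Splits

**Lemma 4.** *From $\mathbf s$ the splits can be chosen so that, for every label sequence, exactly one expert survives $q$ trials.*

*Proof.* Divide the marked experts into groups with type counts $\mathbf v_y$, for $y\in Y$. In the first $\rho$ trials, group $y$ predicts the bits of $y$. After any $i\le\rho$ labels we then have $\mathbf w\cdot\mathbf z=2^{\rho-i}\kappa$. By (5), in each of these trials the two successors have congruent weights modulo $\pi$, however the fillers predict.

We use the fillers to make the two weights equal. Suppose that before trial $i\le\rho$ the weight is $2^{q-i+1}$, and that each of the levels $\rho-i+1,\dots,\rho$ holds at least $A/3^{i-1}$ fillers. This is true for $i=1$.

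Tentatively split the fillers of each level as evenly as possible, and let $\Delta$ be the difference between the successors' weights. Then $|\Delta|\le q^{O(1)}$. Moreover $\Delta$ is even, because the sum of the two weights is even. We claim that $\Delta$ is a multiple of $2g$, where
$$g=\gcd\left\{\binom{q-i}j:\rho-i+1\le j\le\rho\right\}.$$
By Vandermonde's identity, $g$ divides $\binom{q-1}\rho$. We check each prime $\nu$.

- If $\nu\le k$ and $\nu\ne\pi$, then $\binom{q-1}\rho\equiv\binom{-1}\rho=\pm1\pmod\nu$, so $\nu\nmid g$. In particular $g$ is odd.
- The prime $\pi$ divides $\binom{q-1}\rho$ exactly once, since $q-\rho\equiv-2\pi\pmod{\pi^2}$. We have already seen that $\pi\mid\Delta$.
- If $\nu>k$, then the exponent of $\nu$ in $\binom{q-i}j$ is nondecreasing for $j\le k$. Every expert has level at least $\rho-i+1$, so the power of $\nu$ in $g$ divides every term of $\Delta$.

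This proves the claim. By Bézout's identity, $\Delta/2=\sum_jc_j\binom{q-i}j$, where $j$ ranges over $\rho-i+1,\dots,\rho$ and the $c_j$ are integers of size $q^{O(1)}$. Moving $|c_j|$ fillers of level $j$ across the split, in the appropriate direction, makes both weights $2^{q-i}$. These levels hold exponentially many fillers, so each side keeps at least a third of each. The hypothesis therefore holds with $i+1$ in place of $i$.

After $\rho$ trials the weight is $2^N$, and at least $A/3^\rho$ experts are at level 0. Spencer's theorem gives a continuation with at most one survivor after $q$ trials in total. The average number of survivors is $2^{-q}W_q(\mathbf s)=1$, so there is always exactly one. □

*Proof of Theorem 1.* With fair labels, the strategy of Lemma 4 has at least one survivor up to time $q$ and at most one afterwards. It therefore attains equality in every term of (2). By Lemma 1, so does every fair adversary that plays optimal splits.

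Take any optimal first split, and continue deterministically with optimal splits. Then $\Pr(D>q)=1$. Since the expected number of survivors at time $q$ is 1, there is exactly one on every label sequence. Hence the weight after $\rho$ trials is always $2^N$. By (5), (6) and Lemma 3, the vector $\mathbf z$ at that time is always one of the $\mathbf v_y$.

Fix a type $y\in Y$. We have shown that $z_y\in\{0,\mu\}$ after any $\rho$ labels. Suppose the first split divided the bin of type $y$, and let the first $\rho$ labels agree with the predictions of one of its members. Then $0<z_y<\mu$, a contradiction. □

## 4 A Leader and a Crowd

Theorem 1 gives no appreciable margin by which the half split loses. We now show that the accumulated cost of balanced play can be large.

**Theorem 2.** *For every $\alpha\ge0$ there are constants $c,c'>0$ such that the following holds for all sufficiently large $k$. There are a state $\mathbf s$ with $|\mathbf s|\le k^{c'}$ and a master whose loss from $\mathbf s$ is at most*
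$$\ell(\mathbf s)-c\sqrt{k/\ln k}$$
*on every play whose splits are within $k^\alpha$ of one half in each bin. In particular, $\ell_{\rm bal}(\mathbf s)\le\ell(\mathbf s)-c\sqrt{k/\ln k}$.*

The state has one leader and a large crowd. The crowd prolongs the game only when the leader is eliminated early. An unrestricted adversary can concentrate the crowd's chances of survival on this event. Under nearly even splits, the bulk of the crowd moves deterministically until the leader's fate is almost decided.

### 4.1 The State

Let $\Phi$ be the standard normal distribution function. Put $F=e^{-6}$, and define $\zeta$ by $\Phi(-\zeta)=F$. For a constant $z$ to be fixed later, let
$$\lambda=\sqrt{K\ln K},\qquad\sigma=\frac1z\sqrt{\frac K{\ln K}},\qquad q=\lfloor2K-\zeta\sqrt{2K}\rfloor,$$
$$b=\lfloor K-z\lambda\rfloor,\qquad m=\lceil1/p_q(b)\rceil.$$
The leader, expert 1, has $K$ lives. The crowd consists of $2m$ experts with $b$ lives each. By Lemma 2(c), $m\le K^{z^2+1}$ for large $K$.

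Write $M(t)=mp_t(b)$, so that $1\le M(q)\le1+o(1)$. By Lemma 2, $M$ decays at rate $(1+o(1))/\sigma$ for $|t-q|\le\sqrt K$, and at least as fast later. Hence, uniformly for bounded $u\ge0$ and $Q=q+\lceil u\sigma\rceil$,
$$M(Q)=e^{-u}+o(1),\qquad\sum_{t\ge Q}M(t)\le(e^{-u}+o(1))\sigma,\qquad\Pr(D_1\le Q)=F+o(1).\tag{7}$$
The last statement is the central limit theorem together with $\sigma=o(\sqrt K)$. We compare both games with the baseline
$$V=\mathbb E\max\{D_1,q\}.$$

### 4.2 An Uneven Adversarial Strategy

Let the leader always predict 1. If it has $a$ lives, then it is eliminated within $t$ trials exactly when it is right fewer than $d=t-a+1$ times. This has probability $p_t(d)$.

**Lemma 5.** *An expert with $x\le d$ lives has a randomized prediction rule with the following property. On every sequence of $t$ labels that eliminates the leader, the expert survives with probability $p_t(x)/p_t(d)$.*

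*Proof.* We induct on $t$. The claim is clear if $t=0$, and it is vacuous if $p_t(d)=0$. Otherwise write $g=p_{t-1}$ and $\xi=p_t(x)/p_t(d)$, and recall that $2p_t(x)=g(x)+g(x-1)$. We have
$$g(x-1)\le\xi g(d)\le g(x).$$
The first inequality holds because $\xi g(d)\ge p_t(x)$. The second is equivalent to $g(x-1)g(d)\le g(x)g(d-1)$, which holds because the binomial distribution function is log-concave.

So there is a $\beta\in[0,1]$ with
$$\beta g(x)+(1-\beta)g(x-1)=\xi g(d).$$
We take $\beta=1$ if $x=d$. Subtracting this equation from $2p_t(x)=2\xi p_t(d)$ gives
$$\beta g(x-1)+(1-\beta)g(x)=\xi g(d-1).$$

Let the expert oppose the leader with probability $\beta$. If the leader errs, then $d$ is unchanged, and otherwise $d$ drops by one. In both cases $x\le d$ is preserved. By induction and the two equations, the survival probability is $\xi$ in both cases. □

**Lemma 6.** *For large $k$, $2\ell(\mathbf s)+2\ge V+3F\sigma$.*

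*Proof.* Use fair labels, and let $Q=q+\lceil6\sigma\rceil$. Half of the crowd follows Lemma 5 for the first $Q$ trials, each member using its own coins. This is allowed since $b\le Q-K+1$. The other half predicts by independent fair coins. We have
$$\mathbb ED-V=\sum_{t\ge q}\Pr(D_1\le t<D)-\sum_{t<q}\Pr(D\le t).$$

Given any labels with $D_1\le q$, the probability that no member of the first half survives $Q$ trials is at most
$$\exp\big(-M(Q)/\Pr(D_1\le Q)\big)=e^{-1}+o(1),$$
by (7). So the first sum is at least $(6-6/e-o(1))F\sigma$.

The mistakes of the second half are independent of each other and of the labels. For $t<q$ this gives $\Pr(D\le t)\le(F+o(1))e^{-M(t)}$. For $t<q-\sqrt K$ we have $M(t)\ge3\ln K$, so these terms contribute $o(1)$. For the remaining terms we use $e^{-M}\le1/(eM)$ and sum a geometric series. The second sum is thus at most $(1/e+o(1))F\sigma$.

Since $6-7/e>3$, Lemma 1 completes the proof. □

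### 4.3 A Master That Exploits Even Splits

We first fix three constants, in order.

1. By Hoeffding's inequality there is a $\gamma=\gamma(\alpha)>0$ such that, for large $K$ and all $0\le x\le K$,
$$\mathbb E\big[\,|T(x)-2x|-\gamma\lambda\,\big]_+\le K^{-\alpha-4}.\tag{8}$$
2. Let $G$ be standard normal and $f_v=\Phi\big((\sqrt v\,G-\zeta)/\sqrt{1-v}\big)$. As $v\uparrow1$, $f_v$ tends almost surely to 0 or 1. Fix $v\in(0,1)$ with $\mathbb E[f_v\ln(1/f_v)]\le F/8$.
3. Fix $z>2\gamma+2$ so large that $(z-2\gamma-2)^2/v\ge z^2+4$.

Put $\tau=\lfloor2vK\rfloor$ and $\theta=K-\tau/2$. Define $\psi$ by
$$\tau+2\psi(x)=\inf_{Q\ge q}\Big\{\mathbb E\max\{\tau+T(x),Q\}+2\sum_{t\ge Q}M(t)\Big\},\tag{9}$$
where $Q$ ranges over the integers. Then $\psi(x)\ge x$. Also $0\le\psi(x+1)-\psi(x)\le1$, because one more life adds two trials in expectation.

Given the lives of all experts, let $x$ be the leader's lives and $x^*$ the largest number of lives in the crowd, each replaced by 0 if negative. Define
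$$\Psi=\max\{\psi(x),\ x^*+2\gamma\lambda\}.$$

**Lemma 7.** *Let $k$ be large. If the first $\tau$ splits are within $k^\alpha$ of one half in each bin, then the resulting state $\mathbf s'$ has $\ell(\mathbf s')\le\Psi$.*

*Proof.* In each trial the new state differs from $h$ of the old state by at most $2k^\alpha$ in each entry. The map $h$ does not increase the maximum norm, so $\mathbf s'$ is within $2\tau k^\alpha$ of $h^\tau(\mathbf s)$ in each entry. The crowd is therefore dominated by its image under $h^\tau$ together with $K^{\alpha+3}$ extra experts, each with at most $x^*$ lives.

Put $Q'=\tau+2x^*+\gamma\lambda$. For an integer $Q\ge q$, apply (3) to $\mathbf s'$ with threshold $\max\{Q,Q'\}-\tau$. By (8) the extra experts contribute $o(1)$, and so
$$\tau+2\ell(\mathbf s')+2\le\mathbb E\max\{\tau+T(x),Q,Q'\}+2\sum_{t\ge Q}M(t)+o(1).$$

If $x^*\le\theta-\gamma\lambda$, then $Q'\le q$, and $Q'$ can be dropped from the maximum. If $x^*\le x-\gamma\lambda$, then by (8) it can be dropped at cost $o(1)$. In both cases $\ell(\mathbf s')\le\psi(x)$.

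Otherwise $\theta$ and $x$ are both less than $x^*+\gamma\lambda$. With $Q=q\le\tau+2\theta$, the right side is at most $\tau+2x^*+2\gamma\lambda+O(\sqrt K)$. Hence $\ell(\mathbf s')\le x^*+2\gamma\lambda$. □

*Proof of Theorem 2.* We build the master by backward induction, as in [Cov65, CBFH+97]. On vectors $\mathbf x$ of lives, let $\Psi_\tau=\Psi$ and
$$\Psi_t(\mathbf x)=\max\frac{\Psi_{t+1}(\mathbf x^0)+\Psi_{t+1}(\mathbf x^1)}2.$$
Here the maximum is over all predictions of the experts, and $\mathbf x^y$ is the successor for label $y$.

The function $\Psi$ is nonnegative and 1-Lipschitz in the maximum norm, and each $\Psi_t$ inherits both properties. Since $\mathbf x^0$ and $\mathbf x^1$ are at distance 1, the prediction
$$\hat y=\frac{1+\Psi_{t+1}(\mathbf x^1)-\Psi_{t+1}(\mathbf x^0)}2$$
lies in $[0,1]$. It satisfies $|\hat y-y|+\Psi_{t+1}(\mathbf x^y)\le\frac12+\Psi_t(\mathbf x)$ for both labels.

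The master predicts in this way for $\tau$ trials and then plays optimally for the unrestricted game. By Lemma 7 its total loss is at most $\tau/2+\Psi_0$. Moreover, $\Psi_0$ is the expectation of $\Psi$ after $\tau$ trials of some fair adversary. It remains to bound this expectation.

By Hoeffding's inequality and the choice of $z$,
$$\Pr(x<\theta-2\lambda)\le K^{-4},$$
$$\Pr\big(x^*>\theta-(2\gamma+2)\lambda\big)\le2mK^{-(z-2\gamma-2)^2/v}\le2K^{-3}.$$
Outside these two events $x^*+2\gamma\lambda\le x\le\psi(x)$. Since $x^*+2\gamma\lambda=O(K)$ always, we get $\mathbb E\Psi\le\mathbb E\psi(x)+o(1)$.

Let $f=\Pr(D_1\le q\mid x)$. By the central limit theorem, $f$ converges in distribution to $f_v$. In (9) choose $Q=q+\lceil u\sigma\rceil$ with
$$u=\min\{\ln(1/f),\ \ln(16/F)\}.$$
We have $\max\{D_1,Q\}-\max\{D_1,q\}\le(Q-q)\mathbf 1[D_1\le Q]$. Since $u$ is bounded, $\Pr(q<D_1\le Q)=o(1)$. Therefore (7) gives
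$$\begin{aligned}\tau+2\mathbb E\psi(x)&\le V+\big(\mathbb E[fu]+2\mathbb Ee^{-u}+o(1)\big)\sigma\\&\le V+\Big(\frac F8+2F+\frac F8+o(1)\Big)\sigma.\end{aligned}$$

The master's loss is thus at most $V/2+(\frac98+o(1))F\sigma$. By Lemma 6, $\ell(\mathbf s)\ge V/2+\frac32F\sigma-1$. For large $k$ the difference exceeds $F\sigma/4$. □

## 5 A Near-Optimal Balanced Strategy

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large $k$ and every state $\mathbf s$,*
$$\ell_{\rm bal}(\mathbf s)\ge\ell(\mathbf s)-C\sqrt{k/\ln k}.$$

We divide the experts into a small *elite* and a *crowd*. The elite imitates an optimal adversary whenever the balance constraint allows it. The crowd is rounded at random, which keeps it alive for nearly as long as any strategy could.

### 5.1 Choosing the Elite

Number the experts so that their initial lives satisfy $x_1\ge x_2\ge\cdots$. In this section we set
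$$\delta=K^{-1/20},\qquad m=\lceil K^{1/10}\rceil,\qquad\omega=\sqrt{2K/\delta},\qquad t_0=\max\{0,\lceil2x_1-\omega\rceil\}.$$
For $0\le l<m$ let
$$M_l(t)=\sum_{j>l}p_t(x_j),\qquad S_l=\sum_{t\ge t_0}\min\{M_l(t),1/M_l(t)\}.$$
If there are at most $l$ experts, then $M_l=0$ and $S_l=0$.

**Lemma 8.** *Some $l<m$ has $S_l=O(\sqrt{K/\ln K})$.*

*Proof.* Let $n(t)$ be the number of experts with $p_t(x_j)>\delta$. This number is nonincreasing in $t$.

Once $n(t)\le l$, Lemma 2(b) shows that $M_l$ decays at a rate of at least $\eta=\Omega(\sqrt{(\ln K)/K})$. These times contribute at most $2/\eta$ to $S_l$, by two geometric series.

Now consider the times with $n(t)>l$. Here $M_l(t)\ge(n(t)-l)\delta$. Also $p_t(x_1)>\delta$, so $t<2x_1+\omega$ by Chebyshev's inequality. There are at most $2\omega+1$ such times $t\ge t_0$, and each contributes at most $(1+\ln m)/\delta$ when summed over $l$. For some $l$, their total contribution is therefore at most
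$$\frac{(2\omega+1)(1+\ln m)}{\delta m}=O(K^{19/40}\ln K).\qquad\square$$

Fix this $l$, and write $M=M_l$ and $S=S_l$. Experts $1,\dots,l$ form the elite. Let $Q$ be the first time $t\ge t_0$ with $M(t)\le1$, and put
$$H=\sum_{t\ge Q}M(t)=\sum_{j>l}\mathbb E[T(x_j)-Q]_+\le S.$$

### 5.2 The Strategy

---

**Algorithm 1** `Imitate`

Simulate a deterministic optimal fair adversary on a copy of $\mathbf s$. Call the copy of an expert its *twin*. In each trial:

1. In every bin, pair off the crowd members and give the two members of each pair opposite predictions. A leftover crowd member predicts by a fresh fair coin.
2. An elite expert that is alone in its bin predicts as its twin does.
3. In every other bin, add the elite experts one at a time to a smallest side.
4. Toss a fair coin, and use it as the label in both games.

---

All splits made by `Imitate` are balanced. We first show that the game lasts until about time $Q$, and then that little is lost after that time.

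**Lemma 9.** *Under* `Imitate`*, $\mathbb E[Q-D]_+\le S+O(K^{19/40})$.*

*Proof.* Fix $t$. For each crowd member, the conditional probability of surviving $t$ trials is a martingale. Within a bin these martingales have increments of the same size, and the increments of a pair cancel. The leftover increments of different bins have independent fair signs.

Hence, in every trial, the conditional variance of the sum is at most the sum of the conditional variances. The number of crowd members that survive $t$ trials therefore has mean $M(t)$ and variance at most $M(t)$. Chebyshev's inequality gives $\Pr(D\le t)\le1/M(t)$. Thus
$$\mathbb E[Q-D]_+=\sum_{t<Q}\Pr(D\le t)\le\mathbb E[t_0-D_1]_++\sum_{t_0\le t<Q}\frac1{M(t)}.$$
The last sum is at most $S$. Since $[y-a]_+\le y^2/(4a)$ for $a>0$, the first term is at most $1+K/(2\omega)=O(K^{19/40})$. □

**Lemma 10.** *Under* `Imitate`*, $2\ell(\mathbf s)+2\le\mathbb E\max\{Q,D\}+2H+O(K^{29/60})$.*

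*Proof.* Let $D_j'$ be the elimination time of the twin of expert $j$. By Lemma 1,
$$2\ell(\mathbf s)+2=\mathbb E\max_jD'_j\le\mathbb E\max\{Q,D'_1,\dots,D'_l\}+H.\tag{10}$$

Put $L=\lceil K^{2/3}\rceil$ and fix an elite expert $i$. Let $\theta_i\ge0$ be the first time at which one of the following holds:

- (a) expert $i$ is eliminated;
- (b) at least $2m$ other experts have at least as many lives as $i$;
- (c) some expert is more than $L$ lives ahead of $i$.

The *shadow* of $i$ is a fictitious expert that starts with $x_i$ lives, predicts like $i$ in the first $\theta_i$ trials, and predicts like the twin of $i$ afterwards. Let $\hat D_i$ be its elimination time.

*The shadow stays close to the twin.* We count the trials, among the first $\theta_i$, in which $i$ shares its bin. The count is a discrete version of Tanaka's local time argument. Let $x_j(t)$ be the lives of expert $j$ at time $t$, and put
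$$\Gamma_t=\sum_j[x_j(t)-x_i(t)]_+.$$
Each term is a convex function of a martingale, and hence a submartingale. When $i$ shares its bin, the balanced split makes some member of that bin oppose $i$. The corresponding term then rises by $\frac12$ in expectation.

If $\theta_i>0$, then $0\le\Gamma_t\le2m(L+1)$ for all $t\le\theta_i$, because differences of lives change by at most one per trial. The expected number of shared trials is therefore at most $4m(L+1)$.

The difference between the lives of the shadow and the twin is a martingale that starts at 0. It moves only in these shared trials, and by at most one each time. Its second moment at time $\min\{\hat D_i,D_i'\}$ is thus at most $4m(L+1)$. At that time one of the two has no lives, and the other lasts two more trials per life in expectation. Hence
$$\mathbb E|\hat D_i-D'_i|\le4\sqrt{m(L+1)}.\tag{11}$$

*The shadow adds little to the real game.* We bound $[\hat D_i-\max\{Q,D\}]_+$, conditioning on the history up to time $\theta_i$. We use the first of (a), (b), (c) that applies.

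In case (a) we have $\hat D_i=D_i\le D$, so the quantity vanishes.

In case (b), at least $m$ crowd members have at least as many lives as the shadow. The conditional mean of $[\hat D_i-Q]_+$ is then at most that of $\frac1m\sum_{j>l}[D_j-Q]_+$. This case contributes at most $H/m$ overall.

In case (c), let $j$ be an expert more than $L$ lives ahead. Then $\hat D_i-D_j$ has conditional mean at most $-2L$ and conditional variance at most $8K$. By $[y-a]_+\le y^2/(4a)$, its positive part has conditional mean at most $K/L$.

Together the three cases give
$$\mathbb E\big[\hat D_i-\max\{Q,D\}\big]_+\le\frac Hm+\frac KL.\tag{12}$$
Summing (11) and (12) over the fewer than $m$ elite experts yields
$$\mathbb E\max\{Q,D'_1,\dots,D'_l\}\le\mathbb E\max\{Q,D\}+H+4m\sqrt{m(L+1)}+\frac{mK}L.$$
The last two terms are $O(K^{29/60})$. Combining this with (10) proves the lemma. □

*Proof of Theorem 3.* We have $\max\{Q,D\}=D+[Q-D]_+$ and $H\le S$. Lemmas 9 and 10 therefore give
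$$2\ell(\mathbf s)+2\le\mathbb ED+3S+O(K^{29/60}).$$
By Lemma 1, $\mathbb ED\le2\ell_{\rm bal}(\mathbf s)+2$, and Lemma 8 bounds $S$. All constants are absolute. □

Together with Theorem 2, this determines the cost of even splits.

**Corollary 1.** *As $k\to\infty$, with the supremum over all states and all numbers of experts,*
$$\sup_{\mathbf s}\big(\ell(\mathbf s)-\ell_{\rm bal}(\mathbf s)\big)=\Theta\big(\sqrt{k/\log k}\big).$$

## 6 Conclusion

For indivisible experts, the optimality of the half split survives only approximately. Exact optimality fails for arithmetic reasons, whatever fixed power of two divides the bins. The worst-case cost of balanced play has order $\sqrt{k/\log k}$, and a single leader with a single crowd already attains it.

Several questions remain. Theorem 1 needs a large $k$ and a very large pool of experts, so it does not conflict with experiments on small games. We do not know the least $k$ for which the half split can fail at an even state. We also do not know whether the cost of balanced play is unbounded from the standard initial states $(n,0,\dots,0)$. Finally, `Imitate` consults an optimal adversary, and it is open whether an efficient balanced adversary achieves the same guarantee.

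## A Proof of Lemma 2

For $t<x-1$ we have $\eta_t(x)=0$. For $t\ge x-1$, the identity $p_t(x)-p_{t+1}(x)=2^{-t-1}\binom t{x-1}$ gives
$$\frac1{2\eta_t(x)}=\frac{\binom t{\le x-1}}{\binom t{x-1}}=\sum_{j=0}^{x-1}\ \prod_{i=x-j}^{x-1}\frac i{t-i+1}.\tag{13}$$
Every factor decreases with $t$, which proves (a).

For (b), write $\eta=\eta_t(x)$ and $y=t-2x+1$. Since $p_{2x-1}(x)=\frac12$, we have $y\ge1$. Every factor in (13) is at most $x/(x+y)$, so $\eta\ge y/(2(x+y))$. If $\eta\le\frac14$, this implies $y\le4\eta x\le4\eta K$. Then (a) gives
$$\delta\ge p_t(x)\ge\tfrac12(1-\eta)^y\ge\tfrac12e^{-2\eta y}\ge\tfrac12e^{-8\eta^2K},$$
which proves (b).

For (c), put $\varepsilon=z\sqrt{(\ln K)/K}$. The factors in (13) with $i\ge x-\sqrt K$ equal $1-(2+o(1))\varepsilon$, and the remaining factors are smaller. Since $\varepsilon\sqrt K\to\infty$, the sum is $(1+o(1))/(2\varepsilon)$. This gives the estimate of $\eta_t(x)$. Finally, $t/2-x=(z+o(1))\sqrt{K\ln K}$, so Stirling's formula gives
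$$p_t(x)\ge2^{-t}\binom t{x-1}=K^{-z^2-1/2+o(1)}.\qquad\square$$
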